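# Optimal-order linear convergence of sequential projective splitting under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projective splitting for the sum of two maximal monotone operators has a parameter $\alpha$ that passes the solution of the first proximal subproblem to the second one. We ask how much this parameter can change the complexity. Suppose that the Kuhn–Tucker operator satisfies an error bound with modulus $\kappa\ge1$, that the two stepsizes are equal and constant, and that $\alpha=2(1-\theta)$ with $\theta\in(0,1]$. We prove that $\mathcal O((\theta^{-1}+\theta\kappa^2)\log(1/\delta))$ iterations give relative accuracy $\delta$. Inertia and relaxation are allowed in their usual range, and relative errors up to $\theta/20$. Thus $\theta=1/\kappa$ gives $\mathcal O(\kappa\log(1/\delta))$, the optimal order for linear-span methods, without restarts or averaging. A rule that changes only $\alpha$ and the error tolerance attains this order without knowledge of $\kappa$. For small $\theta$, both terms of the bound are sharp for the exact non-inertial method with unit stepsizes and constant relaxation. In contrast, the exact parallel method, with stepsizes in a fixed range, can need $\Omega(\kappa^2)$ iterations to halve the error.

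**Keywords.** projective splitting; inertial algorithms; error bounds; acceleration; complexity.

**AMS Classification:** 47H05, 90C25, 90C60.

## 1 Introduction

Let $\mathcal X$ be a real Hilbert space and let $A,B:\mathcal X\rightrightarrows\mathcal X$ be *maximal monotone*. We study the *monotone inclusion* problem

$$0\in A(z)+B(z).\tag{1}$$

The *projective splitting* method of Eckstein and Svaiter [8] solves one proximal subproblem for each operator, with stepsizes $\lambda$ and $\mu$. It then projects a primal-dual iterate onto a halfspace that contains the *extended solution set*. A third parameter $\alpha$ determines how much of the first solution enters the second subproblem. The method is *parallel* if $\alpha=0$ and *sequential* otherwise, and it converges when

$$\nu:=\mu/\lambda-(\alpha/2)^2>0.\tag{2}$$

Alves, Geremia and Marcavillaca [3] introduced inertia in the parallel method. Machado [14] did so in the sequential method, and reported experiments in which $\alpha\ne0$ was faster. The complexity bounds of [14] do not reflect this advantage: they are even in $\alpha$, are best at $\alpha=0$, and blow up as $\nu\to0$. This raises the following question.

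*Can sequential processing improve the order of the complexity of projective splitting, or only its constants?*

We answer it for problems that satisfy an *error bound* with modulus $\kappa\ge1$, a class that includes the Lasso and other polyhedral problems. Our results are the following.

- For fixed $\lambda=\mu$ and $\alpha=2(1-\theta)$, $\theta\in(0,1]$, the algorithm of [14] with error tolerance at most $\theta/20$ has complexity $\mathcal O((\theta^{-1}+\theta\kappa^2)\log(1/\delta))$ (Theorem 1). Hence $\theta=1/\kappa$ gives $\mathcal O(\kappa\log(1/\delta))$. An adaptive choice of $\theta$ gives the same order when $\kappa$ is unknown (Theorem 2).
- The dependence on $\theta$ and $\kappa$ is sharp for the exact non-inertial method with unit stepsizes, constant relaxation $\beta$ and $\theta<\beta/4$ (Theorem 3).
- With exact subproblems and stepsizes in a fixed range, the worst-case complexity is $\Omega(\kappa^2)$ unless $(\alpha,\mu/\lambda)$ approaches the single boundary point $(2,1)$ of the region (2). This holds with or without inertia (Theorem 4).
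- No linear-span method improves on the order $\kappa\log(1/\delta)$ (Proposition 3).

So the method is accelerated in a regime where its known bounds degenerate. At the point $(2,1)$ itself, the exact non-inertial iteration reduces to Douglas–Rachford splitting, whose worst-case complexity is again quadratic in $\kappa$.

Linear convergence of projective splitting was proved in [12] under strong monotonicity and cocoercivity; see also [11] for a more general projection framework. Under an error bound, the usual one-step argument gives $\mathcal O(\kappa^2\log(1/\delta))$. The order $\kappa$ is known for other splitting methods through *restarts* of averaged or Halpern iterations [4, 13, 7]. For two linear subspaces it is also attained by stationary methods with a parameter tuned near the end of its range [9, 5], as in Young's theory of over-relaxation [18]. Those results rest on eigenvalue computations. Theorem 1 gives this order for nonlinear, set-valued operators, with an existing stationary method that is Fejér monotone when there is no inertia. We know of no earlier result showing that $\alpha$ changes the order of the complexity.

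Section 2 recalls the algorithm and proves two facts about inertia. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 treats a composition with a linear operator through a reformulation.

## 2 Mathematical preliminaries

### 2.1 Notation and basic results

We write $P_S$ and $d(\cdot,S)$ for the projection onto, and the distance to, a closed convex set $S$. If $T$ is maximal monotone and $c>0$, the resolvent $J=(cT+I)^{-1}$ is everywhere defined, and both $J$ and $I-J$ are nonexpansive [6, Chapter 23]. The *$\varepsilon$-enlargement* of $T$ is defined by

$$v\in T^\varepsilon(q)\iff\langle q-q',v-v'\rangle\ge-\varepsilon\quad\forall (q',v')\in\operatorname{Gr}(T).$$

On $\mathcal E=\mathcal X\times\mathcal X$, with the product norm, the *Kuhn–Tucker operator* of (1) is

$$T(z,w):=(B(z)+w)\times(A^{-1}(w)-z).$$

It is maximal monotone, being the sum of $B\times A^{-1}$ and a bounded skew operator. The extended solution set is $S_e:=T^{-1}(0)$. A point $z$ solves (1) if and only if $(z,w)\in S_e$ for some $w$.

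### 2.2 The inertial projective splitting algorithm

The following is [14, Algorithm 2] for problem (1), except that the tolerance may depend on $k$. Its error criterion comes from [17].

**Algorithm 1.** Take $p^0=p^{-1}=(z^0,w^0)\in\mathcal E$. For $k=0,1,\dots$

1. Set $\bar p^k=(\bar z^k,\bar w^k)=p^k+\eta_k(p^k-p^{k-1})$.
2. Find $x^k$, $\varepsilon^x_k\ge0$ and $b^k\in B^{\varepsilon_k^x}(x^k)$ such that
$$\lambda_kb^k+x^k=\bar z^k-\lambda_k\bar w^k+r^{x,k},$$
$$\|r^{x,k}\|^2+2\lambda_k\varepsilon^x_k\le\sigma_k^2\big(\|x^k-\bar z^k\|^2+\|\lambda_k(b^k+\bar w^k)\|^2\big).$$
3. Find $y^k$, $\varepsilon^y_k\ge0$ and $a^k\in A^{\varepsilon_k^y}(y^k)$ such that
$$\mu_ka^k+y^k=(1-\alpha_k)\bar z^k+\alpha_kx^k+\mu_k\bar w^k+r^{y,k},$$
$$\|r^{y,k}\|^2+2\mu_k\varepsilon^y_k\le\sigma_k^2\big(\|y^k-\bar z^k\|^2+\|\alpha_k(\bar z^k-x^k)+\mu_k(a^k-\bar w^k)\|^2\big).$$
4. Set $q^k=(x^k,a^k)$, $\;v^k=(a^k+b^k,\,y^k-x^k)$, $\;\varepsilon_k=\varepsilon_k^x+\varepsilon_k^y$ and
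$$\varphi_k=\langle\bar p^k-q^k,v^k\rangle-\varepsilon_k.$$
5. If $v^k=0$, stop. Otherwise set $t_k=\beta_k\varphi_k/\|v^k\|^2$ and $p^{k+1}=\bar p^k-t_kv^k$.

Throughout the paper we assume:

**(H1)** $S_e\neq\emptyset$.

**(H2)** $0\le\eta_k\le\eta_{k+1}\le\eta<1$ and $0<\underline\beta\le\beta_k\le\bar\beta<\dfrac{2(1-\eta)^2}{1-\eta+2\eta^2}$.

Assumption (H2) is the constraint on inertia and relaxation used in [3, 14]. We put $d_0:=d(p^0,S_e)$ and

$$e^k:=\bar p^k-q^k,\qquad \Delta^k:=p^k-p^{k-1},$$
$$s_k:=\|t_kv^k\|^2+\|\Delta^k\|^2,\qquad E_k:=d(p^k,S_e)^2+\|\Delta^k\|^2.$$

Adding the two enlargement inequalities shows that $v^k\in T^{\varepsilon_k}(q^k)$. Equivalently,

$$\langle q^k-q,u\rangle\le\langle\bar p^k-q,v^k\rangle-\varphi_k\qquad\forall(q,u)\in\operatorname{Gr}(T).\tag{3}$$

All parameter choices considered below give $\varphi_k\ge0$. If $v^k=0$, it follows that $\varepsilon_k=0$ and $q^k\in S_e$. In the upper bounds we therefore assume that the algorithm does not stop.

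The first lemma is a version of the standard estimate for inertial methods [2, 3] that can be started at any iteration.

**Lemma 1.** *Suppose that $\varphi_j\ge0$ for all $j$. There is $C_0\ge1$, depending only on $\eta$ and $\bar\beta$, such that*

$$E_n+\sum_{j\ge k}s_j\le C_0E_k\qquad\forall\,n\ge k\ge0.\tag{4}$$

*Moreover, every $p^k$ lies in the closed ball $\mathbb B$ with center $P_{S_e}(p^0)$ and radius $d_0/\sqrt{1-\eta}$.*

*Proof.* Fix $k$, and let $p^*=P_{S_e}(p^k)$, $h_j=\|p^j-p^*\|^2$, $g_j=\|t_jv^j\|$ and $r=2/\bar\beta-1$. Using (3) with $(q,u)=(p^*,0)$, together with $t_j\varphi_j=g_j^2/\beta_j$, we get

$$h_{j+1}\le\|\bar p^j-p^*\|^2-rg_j^2=(1+\eta_j)h_j-\eta_jh_{j-1}+\eta_j(1+\eta_j)\|\Delta^j\|^2-rg_j^2.$$

Since $\{\eta_j\}$ is nondecreasing,

$$h_{j+1}-\eta_{j+1}h_j\le h_j-\eta_jh_{j-1}+\eta(1+\eta)\|\Delta^j\|^2-rg_j^2.\tag{5}$$

The identity $\Delta^{j+1}=\eta_j\Delta^j-t_jv^j$ gives $\|\Delta^{j+1}\|^2\le\eta\|\Delta^j\|^2+g_j^2/(1-\eta)$. Hence

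$$\sum_{j=k}^{n+1}\|\Delta^j\|^2\le\frac{\|\Delta^k\|^2}{1-\eta}+\frac1{(1-\eta)^2}\sum_{j=k}^ng_j^2.\tag{6}$$

By (H2), $c_0:=r-\eta(1+\eta)/(1-\eta)^2$ is positive. Summing (5) and using (6), we obtain

$$h_{n+1}-\eta h_n+c_0\sum_{j=k}^ng_j^2\le H:=h_k+\frac{\eta(1+\eta)}{1-\eta}\|\Delta^k\|^2.$$

By induction, $h_n\le H/(1-\eta)$ for all $n\ge k$, and then $c_0\sum_{j\ge k}g_j^2\le H/(1-\eta)$. With (6), this proves (4). For $k=0$ we have $H=d_0^2$, which proves the last claim. □

The second lemma removes the inertia by a change of variables that is familiar from the analysis of the heavy-ball method [10].

**Lemma 2.** *Define*

$$\omega_k:=1+\eta_{k+1}+\eta_{k+1}\eta_{k+2}+\cdots,\qquad \pi^k:=p^k+\eta_k\omega_k\Delta^k.$$

*Then $1\le\omega_k\le1/(1-\eta)$, both $p^k$ and $\bar p^k$ are within $\|\Delta^k\|/(1-\eta)$ of $\pi^k$, and*

$$\pi^{k+1}=\pi^k-\omega_kt_kv^k.\tag{7}$$

*Proof.* The bounds are immediate. Since $\omega_k=1+\eta_{k+1}\omega_{k+1}$, we have $\pi^{k+1}-\pi^k=\omega_k(\Delta^{k+1}-\eta_k\Delta^k)$, which is (7). □

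**Definition 1.** Let $\kappa\ge1$ and $\rho\ge0$. We say that $\mathrm{EB}(\kappa,\rho)$ holds if

$$d(q,S_e)\le\kappa\|u\|+\rho\qquad\text{for all }(q,u)\in\operatorname{Gr}(T)\text{ with }q\in\mathbb B.$$

The case $\rho=0$ is the usual error bound, or metric subregularity. It holds for some $\kappa$ if $\mathcal X$ is finite-dimensional and the graphs of $A$ and $B$ are finite unions of polyhedra [16]. Allowing $\rho>0$ covers weaker error bounds as well; see Remark 3.

## 3 The sequential method near $\alpha=2$

In this section we also assume:

**(H3)** $\lambda_k=\mu_k=\lambda>0$, $\;\alpha_k=2(1-\theta_k)$ with $\theta_k\in(0,1]$, and $0\le\sigma_k\le\theta_k/20$.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\lambda,\underline\beta,\bar\beta$ and $\eta$. In particular, $C$ does not depend on $\{\theta_k\}$, $\kappa$ or the operators.

**Remark 1.** To see the mechanism, take $\lambda=1$ and $\sigma_k=\eta_k=0$. Put $u=z-w$ and $u'=z+w$, and let $R_A$, $R_B$ be the reflected resolvents. One iteration then reads

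$$u_+=(1-t)u+tR_A\big((1-\theta)R_Bu+\theta u'\big),\qquad u'_+=(1-\theta t)u'+\theta tR_Bu.$$

For $\theta=0$ this is Douglas–Rachford splitting, and $u'$ plays no role. For small $\theta>0$, the variable $u'$ acts as a slowly moving anchor. Moving anchors and proximal centers have been added deliberately to other methods [1, 19], whereas here one is already part of the primal-dual iterate. The step $t$ depends on the iterate and can be of order $1/\theta$, so we cannot treat the iteration as an averaged map.

### 3.1 Comparison with a long proximal step

Define $M:\mathcal E\to\mathcal X$ by $M(z,w):=\lambda z+w$. The second inequality below expresses that $Mp^k$ moves slowly.

**Lemma 3.** *For every $k\geq 0$,*

$$\|v^k\|^2+\varepsilon_k+\theta_k\|e^k\|^2\lesssim\varphi_k,\qquad\|Mv^k\|^2\lesssim\theta_k\varphi_k.\tag{8}$$

*Consequently, $1\lesssim t_k\lesssim1/\theta_k$ and $\varphi_k\lesssim t_k\varphi_k\lesssim s_k$.*

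*Proof.* We omit the index $k$. Put $f=\bar z-x$, $g=\lambda(\bar w-a)$ and $\ell^2=\|f\|^2+\|g\|^2$, and write $v=(v_1,v_2)$. The equations in steps 2 and 3 give

$$\lambda v_1=f-g+r^x,\qquad v_2=g-f+2\theta f+r^y.\tag{9}$$

The right-hand sides of the two error criteria are

$$\sigma^2(\|f\|^2+\|f+r^x\|^2)\quad\text{and}\quad\sigma^2(\|\alpha f-g-r^y\|^2+\|\alpha f-g\|^2).$$

We use $\|\xi+r\|^2\le2\|\xi\|^2+2\|r\|^2$, the bound $1-2\sigma^2\ge3/4$, and $\|\alpha f-g\|^2\le5\ell^2$ to obtain

$$\|r^x\|^2+\|r^y\|^2+2\lambda\varepsilon\le4\sigma^2(\|f\|^2+\|\alpha f-g\|^2)\le24\sigma^2\ell^2\le\theta^2\ell^2/16.\tag{10}$$

By (9) and (10),

$$\begin{aligned}\lambda\varphi&=(1-\theta)\|f-g\|^2+\theta\ell^2+\langle f,r^x\rangle+\langle g,r^y\rangle-\lambda\varepsilon\\&\ge(1-\theta)\|f-g\|^2+\tfrac12\theta\ell^2\;\ge\;\tfrac18\|f-g\|^2+\tfrac14\theta\ell^2,\end{aligned}$$

where the last step uses $\|f-g\|^2\le2\ell^2$. On the other hand, $\|e\|\lesssim\ell$, and (9) and (10) give

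$$\|v\|\lesssim\|f-g\|+\theta\ell,\qquad\varepsilon\lesssim\theta^2\ell^2,\qquad\|Mv\|=\|2\theta f+r^x+r^y\|\le3\theta\ell.$$

This proves (8), and therefore $1\lesssim t$. From $\varphi\le\|e\|\|v\|\lesssim(\varphi/\theta)^{1/2}\|v\|$ we get $t\lesssim1/\theta$. Finally, $t\varphi=\|tv\|^2/\beta\lesssim s$. □

The next proposition is the main estimate, and it needs no error bound. It says that the squared steps of about $1/\theta$ iterations dominate the square of one exact proximal step for $T$ with stepsize $1/\theta$.

**Proposition 1.** *Let $\theta\in(0,1]$, $L=\lceil1/\theta\rceil$ and $J=(\theta^{-1}T+I)^{-1}$. Suppose that $\theta_j=\theta$ for $k\le j<k+3L$. Then there is an index $n$ with $k\le n<k+3L$ such that*

$$\|p^n-J(p^n)\|^2\lesssim Q:=\sum_{j=k}^{k+3L-1}s_j.$$

*Proof.* Let $\underline t>0$ be the lower bound for $t_j$ given by Lemma 3. Starting at $k$, form three consecutive blocks of indices $I_1,I_2,I_3$, closing each block as soon as the sum of its $t_j$ reaches $\underline t/\theta$. Each block has at most $L$ indices. If $\mathcal I$ is their union, Lemma 3 gives

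$$\frac{\underline t}{\theta}\le\sum_{j\in I_m}t_j\lesssim\frac1\theta\quad(m=1,2,3),\qquad\sum_{j\in\mathcal I}t_j\varphi_j\lesssim Q.\tag{11}$$

*Step 1: the anchor hardly moves.* We have $\|M\Delta^{j+1}\|\le\eta\|M\Delta^j\|+t_j\|Mv^j\|$. By (8), (11) and the Cauchy–Schwarz inequality,

$$(1-\eta)\sum_{j\in\mathcal I}\|M\Delta^j\|\le\|M\Delta^k\|+\sum_{j\in\mathcal I}t_j\|Mv^j\|\lesssim\sqrt Q+\Big(\sum_{j\in\mathcal I}t_j\Big)^{1/2}\Big(\theta\sum_{j\in\mathcal I}t_j\varphi_j\Big)^{1/2}\lesssim\sqrt Q.$$

Therefore,

$$\|M\bar p^j-Mp^k\|\lesssim\sqrt Q\qquad\forall j\in\mathcal I.\tag{12}$$

*Step 2: the anchor locates the whole iterate.* Since $A+\lambda I$ is surjective, there is $o=(\hat y,\hat a)\in\operatorname{Gr}(A)$ with $Mo=Mp^k$. The inclusion in step 3 gives $\langle y^j-\hat y,a^j-\hat a\rangle\ge-\varepsilon_j$. Hence

$$\lambda^2\|y^j-\hat y\|^2+\|a^j-\hat a\|^2\le\|M(y^j,a^j)-Mp^k\|^2+2\lambda\varepsilon_j.$$

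The point $(y^j,a^j)$ is within $\|v^j\|$ of $q^j$, and within $\|v^j\|+\|e^j\|$ of $\bar p^j$. Also, $\|\Delta^j\|^2\le Q$ for $j\in\mathcal I$. Combining these facts with (8), (12) and Lemma 2, we obtain

$$\|q^j-o\|^2+\|p^j-o\|^2+\|\pi^j-o\|^2\lesssim Q+\varphi_j/\theta\qquad\forall j\in\mathcal I.\tag{13}$$

*Step 3: choice of an average.* Let $i$ and $n$ minimize $\varphi_j$ over $I_1$ and $I_3$, respectively. By (11), $\varphi_i+\varphi_n\lesssim\theta Q$. Define

$$W:=\sum_{j=i}^{n-1}\omega_jt_j,\qquad\hat q:=\frac1W\sum_{j=i}^{n-1}\omega_jt_jq^j.$$

The range of summation contains $I_2$, so $W\theta\ge\underline t$. By convexity, (13) and (11), we have $\|\hat q-o\|^2\lesssim Q+Q/(W\theta)\lesssim Q$. Together with (13) at $j=i$ and $j=n$, this gives

$$\|\hat q-o\|+\|\pi^i-o\|+\|\pi^n-o\|+\|p^n-o\|\lesssim\sqrt Q.\tag{14}$$

*Step 4: comparison with the resolvent.* Put $q=J(o)$, $u=\theta(o-q)\in T(q)$ and $h=\|o-q\|$. Multiply (3) by $\omega_jt_j$, discard the term $-\varphi_j\le0$, and sum. By (7),

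$$\begin{aligned}W\langle\hat q-q,u\rangle&\le\sum_{j=i}^{n-1}\langle\bar p^j-q,\pi^j-\pi^{j+1}\rangle\\&=\tfrac12\|\pi^i-o\|^2-\tfrac12\|\pi^n-o\|^2+\langle o-q,\pi^i-\pi^n\rangle\\&\quad+\sum_{j=i}^{n-1}\Big(\tfrac12\|\pi^j-\pi^{j+1}\|^2+\langle\bar p^j-\pi^j,\pi^j-\pi^{j+1}\rangle\Big).\end{aligned}$$

By Lemma 2, the $j$-th term of the last sum is $\lesssim s_j$. So, by (14), the right-hand side is $\lesssim Q+h\sqrt Q$. The left-hand side is at least $W\theta(h^2-h\|\hat q-o\|)$. Dividing by $W\theta\ge\underline t$ and using (14) again, we get $h^2\lesssim Q+h\sqrt Q$, that is, $h\lesssim\sqrt Q$.

Since $I-J$ is nonexpansive, $\|p^n-J(p^n)\|\le h+\|p^n-o\|\lesssim\sqrt Q$. □

### 3.2 Complexity analysis

**Proposition 2.** *There is $C_1\ge1$, depending only on $\lambda,\underline\beta,\bar\beta,\eta$, with the following property. If $\mathrm{EB}(\kappa,\rho)$ holds, $N\ge6/\theta$, and $\theta_j=\theta$ for $k\le j<k+N$, then*

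$$E_{k+N}\le C_1\Big(\frac{\theta^{-1}+\theta\kappa^2}{N}\sum_{j=k}^{k+N-1}s_j+\rho^2\Big).\tag{15}$$

*Proof.* Let $L$ and $J$ be as in Proposition 1. Since $3L\le6/\theta\le N$, these $N$ iterations contain at least $N\theta/12$ disjoint windows of length $3L$. On one of them, the sum $Q$ of the $s_j$ satisfies

$$Q\le\frac{12}{N\theta}\sum_{j=k}^{k+N-1}s_j.$$

Let $n$ be the index given by Proposition 1 for that window. The map $J$ is nonexpansive and fixes the center of $\mathbb B$, so $J(p^n)\in\mathbb B$. Also, $\theta(p^n-J(p^n))\in T(J(p^n))$. Thus

$$d(p^n,S_e)\le(1+\theta\kappa)\|p^n-J(p^n)\|+\rho.$$

Since $\|\Delta^n\|^2\le Q$, it follows that $E_n\lesssim(1+\theta^2\kappa^2)Q+\rho^2$. Finally, $E_{k+N}\le C_0E_n$ by Lemma 1. □

**Theorem 1.** *Assume (H1)–(H3) with $\theta_k\equiv\theta$, and assume $\mathrm{EB}(\kappa,\rho)$. There are $C,c>0$, depending only on $\lambda,\underline\beta,\bar\beta,\eta$, such that for all $k\ge0$*

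$$d(p^k,S_e)^2+\|v^k\|^2+\varepsilon_k\le Cd_0^2\exp\Big(-\frac{ck}{\theta^{-1}+\theta\kappa^2}\Big)+C\rho^2.$$

*In particular, if $\rho=0$ and $\alpha_k\equiv2-2/\kappa$, then for $\delta\in(0,1/2]$ we have $d(p^k,S_e)\le\delta d_0$ after $\mathcal O(\kappa\log(1/\delta))$ iterations.*

*Proof.* Take $N=\lceil6C_0C_1(\theta^{-1}+\theta\kappa^2)\rceil$. By (15) and (4), $E_{k+N}\le E_k/2+C_1\rho^2$ for all $k$. Since $E_0=d_0^2$, we get $E_{mN}\le2^{-m}d_0^2+2C_1\rho^2$ for all $m\geq 0$. Lemma 1 extends this bound to the intermediate indices, up to the factor $C_0$. Lemmas 3 and 1 also give $\|v^k\|^2+\varepsilon_k\lesssim s_k\lesssim E_k$. □

**Remark 2.**

(i) For constant $\theta$ and $\sigma$, these parameters satisfy the convergence hypotheses of [14]. With $\bar\sigma=(1-(1-\sigma^2)^2)^{1/2}\le\sqrt2\sigma$, the condition imposed there on $\alpha$ is $(1-\sigma^2)/(1+\bar\sigma)>1-\theta$. Its left-hand side is at least $1-2\sigma$.

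(ii) A small $\theta$ does not harm the pointwise bound on problems without an error bound. Lemmas 1 and 3 give $\min_{j<k}(\|v^j\|^2+\varepsilon_j)\lesssim d_0^2/k$, uniformly in $\{\theta_j\}$.

(iii) If $\eta=0$, the first inequality in the proof of Lemma 1 holds for every $p^*\in S_e$. The accelerated sequence is then Fejér monotone with respect to $S_e$.

### 3.3 Unknown error bound modulus

The numbers $s_j$ are computable, and Lemma 1 is unaffected by changes in $\alpha_k$. We can therefore tune $\theta$ by a doubling rule, as is commonly done for restart periods. Here the iterates are never reset.

**Algorithm 2.** Fix an integer $K$, and run Algorithm 1 under (H3) in *levels* $m=0,1,\dots$

1. At level $m$, use $\theta_k=2^{-m}$ and group the iterations into consecutive *stages* of length $K2^m$.
2. Let $Q_i$ be the sum of $s_j$ over the $i$-th stage of the current level.
3. Pass to level $m+1$ at the end of the first stage $i\ge2$ for which $Q_i>Q_{i-1}/2$.

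**Theorem 2.** *Assume (H1)–(H3), and let $K\ge8C_0C_1$, a threshold that does not depend on the problem. There is $C$, depending only on $\lambda,\underline\beta,\bar\beta,\eta$, such that Algorithm 2 has the following property. For every pair $(\kappa,\rho)$ with $0<\rho\le d_0$ for which $\mathrm{EB}(\kappa,\rho)$ holds,*

$$d(p^k,S_e)\le C\rho\qquad\forall\,k\ge CK\kappa\log(2d_0/\rho).$$

*Proof.* Call an index $k$ *good* if $E_k\le2C_1\rho^2$. By Lemma 1, it suffices to find a good index $k\lesssim K\kappa\log(2d_0/\rho)$.

Put $\bar m=\lceil\log_2\kappa\rceil$. Consider a level $m\le\bar m$, and let $E^{(i)}$ be the value of $E_k$ at the end of its $i$-th stage. Since $1+4^{-m}\kappa^2\le2\cdot4^{\bar m-m}$, inequalities (15) and (4) give

$$E^{(i)}\le\frac{4^{\bar m-m}}{4C_0}Q_i+C_1\rho^2,\qquad Q_{i+1}\le C_0E^{(i)},\qquad Q_1\le C_0d_0^2.\tag{16}$$

Define $i_m:=2(\bar m-m)+\lceil2\log_2(2d_0/\rho)\rceil$. If level $m$ has more than $i_m$ stages, then $Q_{i_m}\le2^{1-i_m}C_0d_0^2$. By (16), stage $i_m$ then ends at a good index.

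At level $\bar m$, (16) gives $Q_{i+1}\le Q_i/4+C_0C_1\rho^2$. If this level is left after stage $i+1$, then $Q_{i+1}>Q_i/2$, so $Q_i\le4C_0C_1\rho^2$. By (16), stage $i$ ended at a good index.

Thus either some level $m\le\bar m$ has more than $i_m$ stages, or all these levels are left within their bounds. In both cases a good index occurs no later than

$$K\sum_{m=0}^{\bar m}2^mi_m\lesssim K2^{\bar m}\log(2d_0/\rho).$$

Since $2^{\bar m}\le2\kappa$, the proof is complete. □

**Remark 3.** Algorithm 2 uses neither $\kappa$ nor $\rho$, so Theorem 2 applies to all admissible pairs at once.

(i) Under $\mathrm{EB}(\kappa,0)$, it gives the complexity $\mathcal O(\kappa\log(1/\delta))$.

(ii) Suppose that only a Hölder bound $d(q,S_e)\le\kappa_0\|u\|^\gamma$ holds on $\mathbb B$, with $0<\gamma<1$. Distinguishing whether $\kappa_0\|u\|^\gamma\le\rho$ shows that $\mathrm{EB}(\kappa,\rho)$ holds with $\kappa=\max\{1,\kappa_0^{1/\gamma}\rho^{1-1/\gamma}\}$. Accuracy $\rho$ is therefore reached in $\mathcal O(\rho^{1-1/\gamma}\log(1/\rho))$ iterations as $\rho\to0$. The one-step argument gives $\mathcal O(\rho^{2-2/\gamma})$.

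## 4 Lower bounds

### 4.1 Sharpness of Theorem 1

**Theorem 3.** *Let $\beta\in(0,2)$, $0<\theta<\beta/4$ and $\kappa\ge1$. Consider Algorithm 1 with $\lambda_k=\mu_k=1$, $\sigma_k=\eta_k=0$, $\beta_k=\beta$ and $\alpha_k=\alpha:=2(1-\theta)$. There are linear monotone operators on $\mathbb R^3$ satisfying $\mathrm{EB}(\kappa,0)$, and a point $p^0\notin S_e$, such that*

$$d(p^k,S_e)=r^kd_0\quad\forall k\ge0,\qquad\text{where}\quad r^2\ge1-\frac{16}{\theta^{-1}+\theta\kappa^2}.$$

*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. On $\mathbb R$ take $A=B=I$. On $\mathbb C$ take $A=0$ and $Bz=\mathrm iz/\kappa$. For $(q,u)\in\operatorname{Gr}(T)$, we have $\|u\|=\sqrt2\|q\|$ on the first factor, while $\|q\|\le\kappa\|u\|$ and $\langle q,u\rangle=0$ on the second. Hence $S_e=\{0\}$ and $\mathrm{EB}(\kappa,0)$ holds. We mark quantities on the two factors by $'$ and $''$.

On the first factor, if $p'=(z,-z)$, then $x=b=z$ and $y=a=0$. So $v'=p'$ and $\varphi'=\|v'\|^2/2$.

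On the second factor, $v''=Fp''$, where

$$F=\begin{pmatrix}\zeta&-\zeta\\(1-\alpha)\zeta&\;2-\alpha-(1-\alpha)\zeta\end{pmatrix},\qquad\zeta=\frac1{1-\mathrm i\kappa}.$$

The matrix $F^{-1}$ has trace $\theta^{-1}-\mathrm i\kappa$ and determinant $(1-\mathrm i\kappa)/(2\theta)$. Its eigenvalues are therefore

$$\tfrac12\Big(\theta^{-1}-\mathrm i\kappa\pm\sqrt{\theta^{-2}-2\theta^{-1}-\kappa^2}\Big).$$

Whether the square root is real or imaginary, one eigenvalue $g$ satisfies

$$\frac1{2\theta}\le\operatorname{Re}g\le\frac1\theta,\qquad|\operatorname{Im}g|\ge\frac\kappa2.$$

If $p''$ is a corresponding eigenvector, then $v''=p''/g$ and $\varphi''=\langle p'',v''\rangle=(\operatorname{Re}g)\|v''\|^2$.

Note that $\operatorname{Re}g>2/\beta>1$. By the intermediate value theorem, there is $t\in(1,2)$ with $t-1=|1-t/g|=:r$. At a point $(p',p'')$ of the above form, the step of the algorithm is

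$$\beta\,\frac{\frac12\|v'\|^2+(\operatorname{Re}g)\|v''\|^2}{\|v'\|^2+\|v''\|^2}.$$

Since $\beta/2<t<\beta\operatorname{Re}g$, we can choose the ratio $\|p'\|/\|p''\|$ so that this step equals $t$. The iteration then multiplies $p'$ by $1-t$ and $p''$ by $1-t/g$. Both factors have modulus $r$, so the ratio and the step are the same at every iteration. Finally,

$$r^2\ge1-\frac{2t\operatorname{Re}g}{|g|^2}\ge1-\frac{16\,\theta^{-1}}{\theta^{-2}+\kappa^2}.\qquad\square$$

### 4.2 The other parameter values

On the closure of the region (2), we have $1-\alpha+\mu/\lambda=(1-\alpha/2)^2+\nu$. This quantity vanishes only at $(\alpha,\mu/\lambda)=(2,1)$. The next theorem shows that there is no acceleration while it stays away from zero. In particular, it covers the parallel method and all admissible $\alpha_k\le0$, with $\chi=1$.

**Theorem 4.** *For every $\kappa\ge1$, there are normal cone operators $A,B$ of two lines in $\mathbb R^2$ satisfying $\mathrm{EB}(\kappa,0)$, and a point $p^0\notin S_e$, with the following property. Suppose that Algorithm 1 is run under (H2), with $\sigma_k=0$ and*

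$$0<\underline\lambda\le\lambda_k,\mu_k\le\bar\lambda,\qquad\alpha_k^2\le4\mu_k/\lambda_k,\qquad1-\alpha_k+\mu_k/\lambda_k\ge\chi>0.$$

*Then, even if the parameters are chosen adaptively,*

$$d(p^k,S_e)\ge\big(1-C\sqrt k/\kappa\big)d_0,$$

*and the algorithm does not stop while the right-hand side is positive. Here $C$ depends only on $\underline\lambda,\bar\lambda,\chi,\bar\beta,\eta$.*

*Proof.* In this proof, the constants in $\lesssim$ depend on the five quantities just listed. Choose unit vectors $l,n\in\mathbb R^2$ with $\langle l,n\rangle=1/\kappa$. Let $B$ and $A$ be the normal cone operators of $\mathbb Rl$ and $n^\perp$, respectively. The domain of $T$ is the plane $V=\mathbb Rl\times\mathbb Rn$. If $q=(\xi l,\xi'n)$ and $u\in T(q)$, then

$$P_Vu=\Sigma q:=\kappa^{-1}(\xi'l,-\xi n).$$

The map $\Sigma$ is skew on $V$, and $\|\Sigma q\|=\|q\|/\kappa$. Hence $S_e=\{0\}$ and $\mathrm{EB}(\kappa,0)$ holds. Take $p^0\in V\setminus\{0\}$.

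Steps 2 and 3 give

$$v^j=\begin{pmatrix}1/\lambda_j&-1\\1-\alpha_j&\mu_j\end{pmatrix}e^j.$$

This matrix has bounded entries, positive semidefinite symmetric part, and determinant at least $\chi$. Therefore $\varphi_j\ge0$, $\|e^j\|\lesssim\|v^j\|$ and $t_j\lesssim1$. Lemmas 1 and 2 apply to the iterations that are performed; if the run is finite, extend $\{\eta_j\}$ by its last value. By (7),

$$P_V\pi^{j+1}=(I-\omega_jt_j\Sigma)P_V\pi^j+\omega_jt_j\Sigma P_V(\pi^j-q^j).$$

Since $\Sigma$ is skew, the first term has norm at least $\|P_V\pi^j\|$. The second has norm $\lesssim t_j(\|e^j\|+\|\Delta^j\|)/\kappa\lesssim\sqrt{s_j}/\kappa$. Summing, and using (4) and the Cauchy–Schwarz inequality, we get

$$d_0-\|P_V\pi^k\|\lesssim\sqrt k\,d_0/\kappa.\tag{17}$$

Moreover,

$$t_j\|P_Vv^j\|=t_j\|q^j\|/\kappa\le t_j(\|\bar p^j\|+\|e^j\|)/\kappa\lesssim d_0/\kappa.$$

The recursion for $\Delta^j$ then gives $\|P_V\Delta^k\|\lesssim d_0/\kappa$. Thus (17) also holds with $p^k$ or $\bar p^k$ in place of $\pi^k$. The version with $p^k$ is the stated bound. The version with $\bar p^k$ excludes stopping, because $v^k=0$ forces $\bar p^k=q^k=0$. □

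### 4.3 Optimality among linear-span methods

A *linear-span method* starts at the origin. Each of its queries to a resolvent of $A$ or $B$, and each component of its output, is a linear combination of the resolvent values computed earlier. Algorithm 1 with $\sigma_k=0$ and $p^0=0$ is such a method. The following bound adapts Nesterov's chain construction [15] to the present oracle.

**Proposition 3.** *For every $\kappa>2$, there is an instance of (1) on $\ell^2$ satisfying $\mathrm{EB}(\kappa,0)$ on which the output $p$ of any linear-span method after $N$ resolvent evaluations satisfies $d(p,S_e)\ge(1-2/\kappa)^Nd_0$.*

*Proof.* Let $r=1-2/\kappa$ and $z^*=(1,r,r^2,\dots)$. Define $(Dz)_1=z_1$ and $(Dz)_n=z_n-rz_{n-1}$ for $n\ge2$. Then $\|D\|\le2$ and $\|D^{-1}\|\le\kappa/2$. Let $A$ and $B$ be the normal cone operators of the affine subspaces on which the odd, respectively even, coordinates of $D(z-z^*)$ vanish.

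Let $b\in B(x)$ and $a\in A(y)$. The even coordinates of $D(x-z^*)$ vanish, and its odd coordinates are those of $D(x-y)$. Hence $\|x-z^*\|\le\kappa\|x-y\|$. Also, $a=D^*\xi$ and $b=D^*\xi'$, where $\xi$ and $\xi'$ have disjoint supports. Hence $\|a\|\le2\|\xi+\xi'\|\le\kappa\|a+b\|$. It follows that $S_e=\{(z^*,0)\}$ and that $\mathrm{EB}(\kappa,0)$ holds.

Each resolvent maps vectors supported in $\{1,\dots,m\}$ to vectors supported in $\{1,\dots,m+1\}$. The output is therefore supported in $\{1,\dots,N\}$. The remaining coordinates of $z^*$ have norm $r^N\|z^*\|=r^Nd_0$. □

## 5 Composition with a linear operator

Consider the more general problem of [14],

$$0\in G^*A(Gz)+B(z),\tag{18}$$

where $G:\mathcal X\to\mathcal Y$ is bounded and linear and $A$ is maximal monotone on $\mathcal Y$. Its Kuhn–Tucker operator is $T_G(z,w)=(B(z)+G^*w)\times(A^{-1}(w)-Gz)$, and we write $S_G=T_G^{-1}(0)$.

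We do not claim acceleration for the algorithm of [14] applied directly to (18). Instead, we reduce (18) to (1) by the lifting of O'Connor and Vandenberghe [20]. Suppose that $\|G\|\le1$, and put

$$H=(I-GG^*)^{1/2},\qquad\hat G(z,\xi)=Gz+H\xi,\qquad\hat A=\hat G^*A\hat G,\qquad\hat B=B\times N_{\{0\}},$$

where $N_{\{0\}}$ is the normal cone operator of $\{0\}\subset\mathcal Y$. Since $\hat G\hat G^*=I$, the operator $\hat A$ is maximal monotone and [6, Proposition 23.25]

$$(\lambda\hat A+I)^{-1}=I-\hat G^*\big(I-(\lambda A+I)^{-1}\big)\hat G.$$

The map $U(z,w):=((z,0),\hat G^*w)$ is a linear isometry.

**Corollary 1.** *Suppose that $\|G\|\le1$, $S_G\ne\emptyset$, and $\mathrm{EB}(\kappa,\rho)$ holds for $T_G$ and $S_G$. Let $\{\hat p^k\}$ be generated from $Up^0$ for the pair $(\hat A,\hat B)$, with exact subproblems and parameters as in Theorem 1 or Theorem 2. Then $d(U^*\hat p^k,S_G)$ satisfies the distance bound of that theorem. Each iteration needs one resolvent of $A$, one resolvent of $B$, and a fixed number of products with $G$ and $G^*$.*

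*Proof.* Let $(\hat q,\hat u)$ belong to the graph of the lifted Kuhn–Tucker operator. Then $\hat q=U(x,a)$ and

$$\hat u=\big((b+G^*a,\xi),\;\hat y-(x,0)\big)$$

for some $\xi$, $\hat y$, $b\in B(x)$ and $a\in A(\hat G\hat y)$. The vector $u=(b+G^*a,\hat G\hat y-Gx)$ belongs to $T_G(x,a)$, and $\|u\|\le\|\hat u\|$. Conversely, $U$ maps $S_G$ into the lifted extended solution set. That set is therefore $US_G$, and the lifted problem satisfies $\mathrm{EB}(\kappa,\rho)$ with the same $d_0$. The bounds follow from $d(U^*\hat p,S_G)\le d(\hat p,US_G)$.

Every $\mathcal Y$-component generated by the algorithm has the form $H\xi$, and it suffices to store $\xi$. Indeed,

$$\hat G(z,H\xi)=Gz+\xi-GG^*\xi,\qquad\hat G^*w=(G^*w,Hw),$$
$$\langle H\xi,H\xi'\rangle=\langle\xi,\xi'\rangle-\langle G^*\xi,G^*\xi'\rangle.$$

So the square root $H$ is never evaluated. □

If only a bound $\|G\|\le\Lambda$ with $\Lambda\ge1$ is known, replace $(A,B,G)$ by $(A(\Lambda\,\cdot),B/\Lambda,G/\Lambda)$. This divides $T_G$ by $\Lambda$ and preserves $S_G$. Under $\mathrm{EB}(\kappa,0)$, the resulting complexity is $\mathcal O(\Lambda\kappa\log(1/\delta))$.
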